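# Partial Data Augmentation Without Fourier Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmenting a dataset with every element of a symmetry group is expensive, so one often uses a few random elements instead. For density estimation on $\mathbb S^{d-1}$ with $n$ samples and polynomials of degree $k$, Tahmasebi, Weber and Jegelka (2025) state that $\mathcal O(nk\log d)$ random elements match the risk of the whole group up to universal constants. *How little machinery does this need?* We first show that the statement is false as printed, already for coordinate permutations: its proof assumes two estimates that can fail. We then prove it under a single hypothesis implied by those estimates, with constants $1$ and $2$, and with one subset serving all densities at once. The proof uses the Pythagorean theorem, a common eigenbasis and a convexity inequality. It needs neither irreducible representations nor matrix concentration. Up to constants, it covers every instance in which the original construction succeeds with high probability.

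**Keywords:** data augmentation, invariance, density estimation, group averaging

## 1. Introduction

When a distribution is known to be symmetric, a transformed sample is as legitimate as the original. Data augmentation exploits this by adding transformed samples to the dataset and leaving the learning algorithm alone. Its cost grows with the number of transformations, so one would like to use only a small subset $S$ of the group $G$.

Tahmasebi et al. (2025) analyze a random subset through its Fourier transform. They split the averaging operator into irreducible blocks and bound each block in operator norm. Their longer paper (Tahmasebi et al., 2026) takes the same route to its high-probability guarantees. The blocks are sums of noncommuting random matrices, and their concentration is the deep step of the argument.

We ask: *Can the same risk guarantee be reached without bounding this operator norm?* It can. The estimation error has an invariant law, so the risk depends only on a conjugation average of the relevant matrix. These averages commute for all choices of $S$, and hence can be diagonalized before $S$ is drawn.

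The contributions are as follows.

- We give a short, self-contained proof of the main theorem of Tahmasebi et al. (2025), with its missing hypothesis supplied (Theorem 1).
- We show that the printed statement cannot be proved, because it is false, and that our version loses only constants wherever the original construction works (Proposition 2).
- We remove the dimension-dependent logarithm from the uniform risk bound of Tahmasebi et al. (2026) (Proposition 3).

**Note.** Appendix A discusses earlier work and credits the ideas we borrow.

## 2. Problem Formulation and Main Results

Let $d\ge2$ and $k\ge1$, and give $\mathbb S^{d-1}$ its uniform probability measure. Any other normalization multiplies all risks by the same factor. Let $G$ be a closed subgroup of $O(d)$, finite or infinite, with its uniform (Haar) probability measure. We observe i.i.d. samples $x_1,\dots,x_n$ from a $G$-invariant density $f^\star\in L^2(\mathbb S^{d-1})$.

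Let $\mathcal F_k\subset L^2(\mathbb S^{d-1})$ consist of the polynomials of degree at most $k$. Write $r\le(d+1)^k$ for its dimension and $r_{\rm inv}$ for the dimension of its invariant subspace. An estimator $h$ with values in $\mathcal F_k$ has excess risk

$$\mathcal R(h):=\mathbb E\|f^\star-h\|^2-\min_{f\in\mathcal F_k}\|f^\star-f\|^2,$$

where the expectation is over the data only.

**The augmented estimator.** For an orthonormal basis $\phi_1,\dots,\phi_r$ of $\mathcal F_k$, the spectral estimator is

$$\hat f:=\frac1n\sum_{i=1}^nK_{x_i},\qquad K_x:=\sum_{a=1}^r\phi_a(x)\,\phi_a .$$

Running it on the points $sx_i$, for $s\in S$ and $i\in[n]$, gives $\hat f_S$. Averaging over the whole group gives $\hat f_G$. The gain from full augmentation is

$$\Delta:=\mathcal R(\hat f)-\mathcal R(\hat f_G).$$

**The original statement.** Theorem 1 of Tahmasebi et al. (2025) asserts that i.i.d. sampling from $G$ yields a subset of size $\mathcal O(nk\log d)$ with

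$$c_1\,\mathcal R(\hat f_G)\le\mathcal R(\hat f_S)\le c_2\,\mathcal R(\hat f_G)\tag{1}$$

for universal constants $c_1,c_2>0$. Its proof relies on two estimates that are not among its hypotheses. Their inequality (15) treats $\mathbb E\|\hat f-\hat f_G\|^2$, which equals $\Delta$, as $\mathcal O(1)$. The passage from their (7) to the theorem uses $\mathcal R(\hat f_G)=\Omega(1/n)$. Together these imply, for a constant $C>0$,

$$\Delta\le Cn\,\mathcal R(\hat f_G).\tag{H}$$

Our main inequality needs no such assumption, and under (H) it gives the original conclusion.

**Theorem 1** *Let $\delta\in(0,1)$, and let $S\subseteq G$ be the set of values of $m$ independent uniform draws from $G$. With probability at least $1-\delta$, simultaneously for all $n$ and all invariant densities $f^\star\in L^2(\mathbb S^{d-1})$,*

$$\mathcal R(\hat f_G)\;\le\;\mathcal R(\hat f_S)\;\le\;\mathcal R(\hat f_G)+\frac{2\log(2r/\delta)}{m}\,\Delta.\tag{2}$$

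*In particular, $m=\lceil2Cn\log(2r/\delta)\rceil$ draws give (1) with $c_1=1$ and $c_2=2$ for all densities satisfying (H). For constant $C$ and $\delta$, this means $|S|=\mathcal O(nk\log d)$.*

*If $n$ and $f^\star$ are fixed before $S$ is drawn, then $\log(2r/\delta)$ can be replaced by $\log(2/\delta)$.*

The theorem also holds if repeated draws are kept with their multiplicities. Every risk here is proportional to $1/n$, by (4) below. So (H) holds for all large $n$ whenever $\mathcal R(\hat f_G)>0$. The next result shows that a hypothesis of this kind is unavoidable.

**Proposition 2** *Let $c_2\ge1$.*

*(a) Let $G$ be the group of coordinate permutations and let $f^\star\equiv1$. For every $n$, every nonempty $S\subseteq G$ with $\mathcal R(\hat f_S)\le c_2\mathcal R(\hat f_G)$ satisfies*

$$|S|\ge\frac{r}{c_2\,r_{\rm inv}}=\Omega_k(d^k/c_2).$$

*(b) Let $G$, $f^\star$ and $n$ be arbitrary. Suppose that $m$ independent uniform draws, with repeats kept, achieve $\mathcal R(\hat f_S)\le c_2\mathcal R(\hat f_G)$ with probability greater than $11/12$. Then $\Delta\le2(c_2-1)\,m\,\mathcal R(\hat f_G)$.*

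Part (a) refutes the printed statement: fix $n$ and $k$, and let $d\to\infty$. For example, $k=1$ requires $|S|\ge(d+1)/(2c_2)$, however $S$ is designed. In the situation of part (b), the fixed-density form of Theorem 1 yields (1) with the same $m$ and upper constant $1+4(c_2-1)\log(2/\delta)$.

> Whenever the original random construction achieves (1) with high probability, Theorem 1 certifies this with the same number of draws, up to the values of the constants.

**Proof sketch.** Let $\rho$ be the action of $G$ on $\mathcal F_k$, let $D_S$ be the average of $\rho$ over $S$, and put $w=\hat f-\hat f_G$. The Pythagorean theorem gives

$$\mathcal R(\hat f_S)=\mathcal R(\hat f_G)+\mathbb E\|D_Sw\|^2.$$

As a function of the draws, $D_Sw$ is an average of independent centered vectors of equal length. A Hoeffding-type bound therefore settles the case of a fixed density.

Since $w$ has an invariant law, the last term also equals $\mathbb E\langle w,M_Sw\rangle$, where $M_S$ is the conjugation average of $D_S^\top D_S$. All the matrices $M_S$ commute. It thus suffices to apply the same Hoeffding-type bound to at most $r$ common eigenvectors. Appendix C gives the complete proof.

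For bounded densities, even the common eigenvectors are unnecessary.

**Proposition 3** *Let $S$ be as in Theorem 1. With probability at least $1-\delta$, simultaneously for all $n$ and all bounded invariant densities,*

$$\mathcal R(\hat f_S)\le\frac{\|f^\star\|_\infty}{n}\left(r_{\rm inv}+\frac{2r\log(2/\delta)}{m}\right).$$

The corresponding bound of Tahmasebi et al. (2026, Theorem 4.3) has $\log(\min\{r,|G|\}/\delta)$ in place of $\log(2/\delta)$. Thus $\mathcal O(r/r_{\rm inv})$ draws give the rate $\|f^\star\|_\infty r_{\rm inv}/n$ for all bounded densities at once. By Proposition 2(a), this size is optimal for permutations, even among deterministic subsets.

**Note.** We do not recover the operator-norm bound on $D_S-D_G$ that the earlier proofs pass through. That bound has other uses, but the risk statements do not require it.

## References

Rudolf Ahlswede and Andreas Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3), 2002.

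Noga Alon and Yuval Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5(2), 1994.

Debabrata Basu. On sampling with and without replacement. *Sankhyā*, 20, 1958.

Shuxiao Chen, Edgar Dobriban, and Jane H. Lee. A group-theoretic framework for data augmentation. *Journal of Machine Learning Research*, 21(245), 2020.

Bryn Elesedy and Sheheryar Zaidi. Provably strict generalisation benefit for equivariant models. In *Int. Conference on Machine Learning (ICML)*, 2021.

Olav Kallenberg and Rafał Sztencel. Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 88, 1991.

Zeph Landau and Alexander Russell. Random Cayley graphs are expanders: a simple proof of the Alon–Roichman theorem. *Electronic Journal of Combinatorics*, 11, 2004.

Iosif Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

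Behrooz Tahmasebi and Melanie Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. arXiv:2512.11855, 2025.

Behrooz Tahmasebi and Melanie Weber. Sparse data augmentation for optimization with provable guarantees. arXiv:2609.08133, 2026a.

Behrooz Tahmasebi and Melanie Weber. Test-time symmetrization: Scaling laws for model-agnostic learning under structure. arXiv:2611.24032, 2026b.

Behrooz Tahmasebi, Melanie Weber, and Stefanie Jegelka. Data augmentation: A Fourier analysis perspective. Extended abstract, NeurIPS workshop, 2025.

Behrooz Tahmasebi, Melanie Weber, and Stefanie Jegelka. Data augmentation: A Fourier analysis perspective. Full version, arXiv:2606.24418, 2026.

## Appendix A. Related Work

The problem and the operator $D_S$ are taken from Tahmasebi et al. (2025). The closest later work is their full version (Tahmasebi et al., 2026), whose main theorems assume a bounded target and no longer claim the size $\mathcal O(nk\log d)$. Its Theorem 4.1 gives a risk of order $r_{\rm inv}/n+r/(n|S|)$ in expectation over $S$. The $1/|S|$ rate and the threshold $r/r_{\rm inv}$ for random subsets are therefore theirs. Its Theorem 4.3 gives one subset for all bounded targets through an operator-norm estimate.

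That estimate belongs to the theory of random Cayley graphs (Alon and Roichman, 1994). Its standard proof (Landau and Russell, 2004) combines the decomposition into irreducibles with the matrix tail bound of Ahlswede and Winter (2002), which rests on the Golden–Thompson inequality. Recent work on approximate symmetry also builds on random Cayley expansion (Tahmasebi and Weber, 2025, 2026a,b). Our simplification is to replace this chain by Step 3 of Appendix C.

The individual ingredients are classical. Splitting the risk into invariant and non-invariant parts appears in Chen et al. (2020) and Elesedy and Zaidi (2021). Lemma 4 is a case of Hoeffding's inequality in Hilbert space (Kallenberg and Sztencel, 1991; Pinelis, 1994). We prove it in full, using the hyperbolic cosine as Pinelis does. Discarding repeated draws by conditioning is an idea from survey sampling (Basu, 1958). The commutation in Step 3 is the familiar fact that conjugation averages lie in the center of the group algebra.

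## Appendix B. Background

### B.1. Averaging Operators

The formula $\rho(g)f:=f\circ g^{-1}$ defines an orthogonal action of $G$ on $\mathcal F_k$. Put

$$D_S:=\frac1{|S|}\sum_{s\in S}\rho(s),\qquad D_G:=\int_G\rho(g)\,dg.$$

By invariance of Haar measure, $D_G^\top=D_G$ and $\rho(g)D_G=D_G\rho(g)=D_G$. Hence $D_G$ is the orthogonal projection onto the invariant polynomials. Their orthogonal complement $W:=\ker D_G$ is preserved by every $\rho(g)$.

### B.2. Spectral Estimators

The vector $K_x$ is characterized by $\langle f,K_x\rangle=f(x)$ for all $f\in\mathcal F_k$. It follows that $K_{gx}=\rho(g)K_x$, so $\hat f_S=D_S\hat f$. It also follows that $\theta:=\mathbb EK_{x_1}$ is the orthogonal projection of $f^\star$ onto $\mathcal F_k$. Therefore

$$\mathcal R(\hat f_S)=\mathbb E\|D_S\hat f-\theta\|^2.\tag{3}$$

Since $gx_1$ has the same law as $x_1$, the vector $\theta$ is invariant. The vectors $D_SK_{x_i}$ are thus i.i.d. with mean $\theta$, which gives

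$$n\,\mathcal R(\hat f_S)=\mathbb E\|D_SK_{x_1}\|^2-\|\theta\|^2.\tag{4}$$

Both formulas include the case $S=G$. Finally, for any linear map $A$ on $\mathcal F_k$, orthonormality of the $\phi_a$ gives

$$\int_{\mathbb S^{d-1}}\|AK_x\|^2\,dx=\operatorname{tr}(A^\top A).\tag{5}$$

## Appendix C. Proof of Theorem 1

**Lemma 4** *Let $v$ be a bounded random vector in $W$, independent of the draws $g_1,\dots,g_m$. With probability at least $1-\delta$ over the draws,*

$$\mathbb E_v\|D_Sv\|^2\le\frac{2\log(2/\delta)}m\,\mathbb E_v\|v\|^2.$$

**Proof** Use the Hilbert norm $|u|:=(\mathbb E_v\|u\|^2)^{1/2}$ on linear images of $v$. By scaling, assume $|v|=1$. The vectors $\xi_i:=\rho(g_i)v$ are independent unit vectors of this Hilbert space, with mean $D_Gv=0$. Put $Z:=\xi_1+\dots+\xi_m$. In the rest of this proof, expectations are over the draws.

Fix $t>0$ and a vector $z$. The variable $|z+\xi_i|^2$ lies between $(|z|-1)^2$ and $(|z|+1)^2$, and its mean is their midpoint $|z|^2+1$. The function $a\mapsto\cosh(t\sqrt a)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Bounding it by its chord gives

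$$\mathbb E\cosh(t|z+\xi_i|)\le\frac{\cosh(t|z|-t)+\cosh(t|z|+t)}2=\cosh(t|z|)\cosh t.$$

By induction, $\mathbb E\cosh(t|Z|)\le(\cosh t)^m\le e^{mt^2/2}$.

If repeats are kept, then $mD_Sv=Z$. If they are discarded, then $mD_Sv=\mathbb E[Z\mid S]$. Indeed, for finite $G$ all elements of $S$ have the same conditional expected multiplicity, and for infinite $G$ there are almost surely no repeats. In either case, Jensen's inequality gives $\mathbb E\cosh(tm|D_Sv|)\le e^{mt^2/2}$. By Markov's inequality,

$$\mathbb P\big(|D_Sv|>t\big)\le\frac{e^{mt^2/2}}{\cosh(mt^2)}\le2e^{-mt^2/2}.$$

Take $t^2=2\log(2/\delta)/m$. ■

**Proof of Theorem 1**

*Step 1: split the risk.* Let $w:=\hat f-D_G\hat f\in W$. Then

$$D_S\hat f-\theta=(D_G\hat f-\theta)+D_Sw.$$

The first summand is invariant and the second lies in $W$, so they are orthogonal. By (3),

$$\mathcal R(\hat f_S)=\mathcal R(\hat f_G)+\mathbb E\|D_Sw\|^2.\tag{6}$$

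This proves the lower bound in (2) for every $S$. Taking $S=\{I\}$ shows that $\mathbb E\|w\|^2=\Delta$.

*Step 2: a fixed density.* Apply Lemma 4 with $v=w$. By (6), this proves (2) with $\log(2/\delta)$ in place of $\log(2r/\delta)$.

*Step 3: all densities at once.* For each nonempty finite set or multiset $T$ in $G$, define a symmetric operator on $W$ by

$$M_T:=\int_G\rho(g)^\top D_T^\top D_T\,\rho(g)\,dg.$$

It commutes with every $\rho(h)|_W$, by invariance of Haar measure. It also lies in the linear span of the operators $\rho(h)|_W$, because the integrand does. Hence any two of the $M_T$ commute, and they have a common orthonormal eigenbasis $e_1,\dots,e_q$ with $q\le r$. This basis does not depend on the draws.

The eigenvalue of $M_S$ at $e_j$ is $\int_G\|D_S\rho(g)e_j\|^2\,dg$. For each $j$, apply Lemma 4 to $v=\rho(g)e_j$, with $g$ uniform and failure probability $\delta/r$. With probability at least $1-\delta$, all eigenvalues of $M_S$ are then at most $\varepsilon:=2\log(2r/\delta)/m$.

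Fix such an $S$, and take any $n$ and any invariant $f^\star$. Replacing every $x_i$ by $gx_i$ preserves the law of the data and turns $w$ into $\rho(g)w$. Therefore

$$\mathbb E\|D_Sw\|^2=\int_G\mathbb E\|D_S\rho(g)w\|^2\,dg=\mathbb E\langle w,M_Sw\rangle\le\varepsilon\Delta.$$

Together with (6), this is (2).

Finally, if $m=\lceil2Cn\log(2r/\delta)\rceil$ and (H) holds, then $\varepsilon\Delta\le\mathcal R(\hat f_G)$. The size bound follows from $|S|\le m$ and $\log r\le k\log(d+1)$. ■

## Appendix D. Proofs of Propositions 2 and 3

**Proof of Proposition 2(a)** The monomials of degree exactly $k$ or $k-1$ form a basis of $\mathcal F_k$. They span because multiplication by $\|x\|_2^2$ does not change a function on the sphere. They are independent because the two degrees have opposite parity, and a homogeneous polynomial vanishing on the sphere is zero.

The group $G$ permutes this basis, so $\operatorname{tr}\rho(g)\ge0$ for every $g$. Since $\theta=1$, equations (4) and (5) give

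$$n\,\mathcal R(\hat f_S)+1=\frac1{|S|^2}\sum_{s,s'\in S}\operatorname{tr}\rho(s^{-1}s')\ge\frac r{|S|},\qquad n\,\mathcal R(\hat f_G)+1=r_{\rm inv}.$$

The inequality keeps only the terms with $s=s'$. If $\mathcal R(\hat f_S)\le c_2\mathcal R(\hat f_G)$, it follows that

$$r/|S|\le1+c_2(r_{\rm inv}-1)\le c_2\,r_{\rm inv}.$$

Moreover, $r\ge\binom{d+k-1}{k}\ge d^k/k!$. The dimension $r_{\rm inv}$ is the number of orbits of basis monomials. This is at most $p(k)+p(k-1)$, where $p$ is the partition function, and so is bounded independently of $d$. ■

**Proof of Proposition 2(b)** Assume $\Delta>0$, as otherwise there is nothing to prove. Use the notation of Lemma 4 with $v=w/\sqrt\Delta$, and put

$$X:=|Z|^2=m+2\sum_{i<j}\langle\xi_i,\xi_j\rangle.$$

By (6), $\mathcal R(\hat f_S)-\mathcal R(\hat f_G)=\Delta X/m^2$. The inner products in the sum are centered, pairwise uncorrelated and bounded by $1$ in absolute value. Hence $\mathbb EX=m$ and $\mathbb EX^2\le3m^2$. By Cauchy–Schwarz, as in the Paley–Zygmund inequality,

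$$m/2\le\mathbb E\big[X\mathbf 1_{\{X\ge m/2\}}\big]\le\sqrt{3m^2\,\mathbb P(X\ge m/2)}.$$

The event $X\ge m/2$ thus has probability at least $1/12$, so it meets the event $\mathcal R(\hat f_S)\le c_2\mathcal R(\hat f_G)$. On their intersection, $\Delta/(2m)\le(c_2-1)\mathcal R(\hat f_G)$. ■

**Proof of Proposition 3** Put $v_x:=(I-D_G)K_x\in W$. Then $w=\frac1n\sum_iv_{x_i}$ is an average of i.i.d. vectors with mean $(I-D_G)\theta=0$, so

$$\mathbb E\|D_Sw\|^2=\frac1n\int\|D_Sv_x\|^2f^\star(x)\,dx\le\frac{\|f^\star\|_\infty}n\int\|D_Sv_x\|^2\,dx.$$

The last integral involves neither $f^\star$ nor $n$. Apply Lemma 4 once, to $v_x$ with $x$ uniform, noting that $\int\|v_x\|^2dx\le r$ by (5). With probability at least $1-\delta$, the integral is at most $2r\log(2/\delta)/m$. Also, (4) and (5) give $\mathcal R(\hat f_G)\le\|f^\star\|_\infty r_{\rm inv}/n$. Substituting both bounds into (6) proves the claim. ■
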